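\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\sc Optimal Investment Boundaries and the Obstacle Problem With Coefficients Measurable in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the stopping boundary of a uniformly elliptic switching diffusion whose switching rates are bounded measurable functions of the time since the last switch. This leads to a parabolic obstacle problem whose data have no continuity in time.

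For that obstacle problem, with data smooth in space and a right-hand side bounded below by a positive constant, we prove in every dimension that the free boundary near a regular point is $C^\infty$ in space, and that all its spatial derivatives are $1/2$-H\"older in time. If the leading coefficients do not depend on time, then at every other free boundary point the contact set has zero density in backward cylinders and the solution has a second-order expansion. In a model of subsidy withdrawal with lognormal cost factors, whose growth rates are nonnegative and below the interest rate, the whole investment boundary is smooth in space for every bounded hazard rate. The exponent $1/2$ cannot be improved, even for continuous rates.
\end{abstract}

\section{Introduction}
In the theory of Real Options, as presented by Dixit and Pindyck \cite{DP}, the answer to an investment problem is a boundary: the firm waits until the economic indicators reach it. For subsidized projects, much work has gone into understanding how this boundary responds to the risk of a change of policy (see, for instance, Boomsma and Linnerud \cite{BLi}, Adkins and Paxson \cite{AP}, and Hagspiel, Nunes, Oliveira and Portela \cite{HNOP}).

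Oliveira and Perkowski \cite{OP} proposed a general model, with several indicators, several levels of subsidy, and switching rates that are continuous functions of the age of the current level. They characterize the value function as a viscosity solution to a system of Hamilton-Jacobi-Bellman (HJB) equations. Their finer results concern one indicator and constant rates, and they do not address the shape of the boundary. For constant rates, Jacka and Ocejo \cite{JO} study the regularity of the value function, and Ernst and Mei \cite{EM} prove smooth fit for a class of linear diffusions. Without switching, De Angelis and Stabile \cite{DS} obtain Lipschitz boundaries under structural conditions on differentiable data.

In each regime, the HJB equation is a parabolic obstacle problem in which age plays the role of time, and the switching rates enter the right-hand side. For a constant right-hand side, the free boundary is smooth near its regular points, by the work of Caffarelli \cite{C77}, Kinderlehrer and Nirenberg \cite{KN}, and Caffarelli, Petrosyan and Shahgholian \cite{CPS}. Blanchet, Dolbeault and Monneau \cite{BDM} treat H\"older coefficients in one dimension. Lindgren and Monneau \cite{LM} show that the regular part is $C^1$, in the parabolic sense, when the right-hand side is Dini continuous in space and time. Torres-Latorre \cite{TL} obtains $C^{1,\alpha}$ regularity when it has sufficiently integrable derivatives in space and time, and Kukuljan \cite{Ku} obtains higher regularity when it does not depend on time. None of these results covers a general continuous rate, or a rate that jumps on the date of an election. For linear equations, Schauder estimates in space need no continuity in time (see Brandt \cite{Br}). To our knowledge, no analogue was available for free boundaries.

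In this work, we prove such an analogue. We consider the uniformly parabolic obstacle problem with a right-hand side bounded below by a positive constant. All data, including the leading coefficients, are smooth in space and only bounded and measurable in time. Theorem \ref{T:smooth} shows that, near a regular point, the free boundary is a graph $x_n=g(x',t)$ with
\[
|\partial^\beta g(x',t)-\partial^\beta g(y',s)|\le C_\beta\big(|x'-y'|+|t-s|^{1/2}\big)
\]
for every spatial derivative $\partial^\beta$. Regular points are defined by a density and growth condition on one time slice, and no monotonicity in time is assumed. Theorem \ref{T:sing} describes all the remaining points when the leading coefficients do not depend on time, as in the switching model.

For a uniformly elliptic switching diffusion with smooth bounded data, this gives a description of the boundary wherever the cost of waiting is bounded away from zero (Theorem \ref{T:switch}). There, the $C^\infty$ conclusion holds away from the age-zero boundaries of the levels that can be visited later. In a lognormal model of subsidy withdrawal, with cost growth rates in $[0,r)$, where $r$ is the interest rate, we verify all these conditions at every boundary point, and we show that the exponent $1/2$ is optimal (Theorem \ref{T:example}).

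The difficulty is that a boundary which is only $1/2$-H\"older in time need not become flat under parabolic rescaling. Blow-ups need be neither stationary nor homogeneous, and the hodograph transform of \cite{KN} produces coefficients that can oscillate at all scales near the boundary. Our substitute for flatness is log-concavity. Pr\'ekopa's theorem implies that the solution is strictly log-concave across the free boundary. This turns the solution itself into a barrier for the linearized equation, from which all higher derivatives are estimated. The idea that log-concavity of a positive solution controls the gradient of a quotient of solutions comes from the study of spectral gaps (see Brascamp and Lieb \cite{BL} and Singer, Wong, Yau and Yau \cite{SWYY}).

The paper proceeds as follows: Section \ref{S:process} introduces the process; Section \ref{S:stop} reduces the stopping problem to an obstacle problem; Section \ref{S:obstacle} develops the regularity theory; Section \ref{S:boundary} applies it to the switching model; and Section \ref{S:example} treats the withdrawal of a subsidy.

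\section{The stochastic process}\label{S:process}
We use the model of \cite{OP}. The level of subsidy $\theta_s$ takes values in $\Theta=\{1,\dots,k\}$. Its age $\zeta_s$ grows at unit speed and is reset to $0$ at each transition. A transition from $i$ to $j\ne i$ occurs with intensity $\lambda_{i,j}(\zeta_s)$, and we put $\lambda_i=\sum_{j\neq i}\lambda_{i,j}$. The economic indicator takes values in $\R^n$ and solves
\[
dX_s=\alpha(X_s,\theta_s)ds+\sigma(X_s,\theta_s)dB_s,
\]
where $B$ is a Brownian motion independent of $\theta$. Stopping times refer to the usual augmentation of the filtration of $(B,\theta)$.

\begin{assumption}\label{A:process}
The rates $\lambda_{i,j}\ge0$ are Borel functions with $\lambda_i\le\Lambda<\infty$. The functions $\alpha(\cdot,i)$ and $\sigma(\cdot,i)$ are bounded together with all their derivatives, and $\sigma\sigma^T$ is uniformly positive definite.
\end{assumption}

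We extend the rates evenly to negative ages, so that age zero needs no separate treatment.

\section{Optimal stopping problem}\label{S:stop}
Let $\Pi$ be the running payoff, $h$ the cost paid on stopping, and $r$ the interest rate.

\begin{assumption}\label{A:payoff}
The functions $\Pi(\cdot,i)$, $h(\cdot,i)$ and $r(\cdot,i)$ are bounded together with all their derivatives, and $\inf r>0$.
\end{assumption}

With $\rho_s=\int_0^sr(X_u,\theta_u)du$ and $(X_0,\zeta_0,\theta_0)=(x,t,i)$, the value function is
\[
V^*(x,t,i)=\sup_\tau E_{x,t,i}\left[\int_0^\tau e^{-\rho_s}\Pi(X_s,\theta_s)ds-e^{-\rho_\tau}h(X_\tau,\theta_\tau)1_{\{\tau<\infty\}}\right].
\]
We write $D$ for spatial derivatives, $\cA_i=\frac12\Tr[\sigma\sigma^T(\cdot,i)D^2]+\alpha(\cdot,i)\cdot D-r(\cdot,i)$, and
\[
(\tL v)(x,t,i)=(\partial_t+\cA_i)v(x,t,i)+\sum_{j\ne i}\lambda_{i,j}(t)\big(v(x,0,j)-v(x,t,i)\big).
\]
Let $\cW$ be the class of continuous functions whose generalized derivatives $\partial_t$, $D$ and $D^2$ are locally integrable to every finite power. All differential equations and inequalities below are understood almost everywhere, for functions in this class. The next proposition follows from the standard penalization argument.

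\begin{prop}\label{P:HJB}
Under Assumptions \ref{A:process} and \ref{A:payoff}, $V^*(\cdot,\cdot,i)\in\cW$ and
\begin{equation}\label{HJB}
\min\{-\tL V^*-\Pi,\;V^*+h\}=0 .
\end{equation}
The first entry time into $\{V^*=-h\}$ is optimal.
\end{prop}
\begin{proof}
Fix $N\ge1$. Given a bounded continuous $\phi$, let $w$ be the bounded solution on $\R^{n+1}\times\Theta$ of
\[
(\Lambda+N-\partial_t-\cA_i)w=\Pi+(\Lambda-\lambda_i)\phi+\sum_{j\ne i}\lambda_{i,j}\phi(x,0,j)+N\max(\phi,-h).
\]
The map $\phi\mapsto w$ preserves order, and it contracts the supremum norm by the factor $(\Lambda+N)/(\Lambda+N+\inf r)$. Its fixed point solves $\tL v_N+\Pi+N(v_N+h)^-=0$. A large constant is a supersolution, and $-h-C_0/N$ is a subsolution if $C_0=\sup|\Pi-\tL h|$. Hence $v_N$ and $N(v_N+h)^-$ are bounded uniformly in $N$. By the interior Sobolev estimates \cite[Chapter VII]{Li}, a subsequence converges locally uniformly to a bounded solution $v\in\cW$ of \eqref{HJB}, with $\tL v$ bounded.

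Apply the It\^o--Krylov formula \cite[Section 2.10]{Kr} between transitions, and compensate the jumps. This shows that
\[
e^{-\rho_s}v(X_s,\zeta_s,\theta_s)+\int_0^se^{-\rho_u}\Pi(X_u,\theta_u)du
\]
is a bounded supermartingale, and a martingale up to the entry time into $\{v=-h\}$. Optional stopping gives $v=V^*$ and the optimality of that time.
\end{proof}

The value of waiting and the stopping region at level $i$ are
\[
u_i(x,t)=V^*(x,t,i)+h(x,i)\ge0,\qquad S_i=\{(x,t):u_i(x,t)=0\}.
\]
The derivatives of $u_i$ vanish almost everywhere on $S_i$. Therefore \eqref{HJB} gives
\begin{align}
&\partial_tu_i+\cA_iu_i-\lambda_i(t)u_i=f_i\,1_{\{u_i>0\}},\label{reduced}\\
&f_i(x,t)=\cA_ih(x,i)-\Pi(x,i)-\sum_{j\ne i}\lambda_{i,j}(t)\big(V^*(x,0,j)+h(x,i)\big).\label{cost}
\end{align}
We call $f_i$ the cost of waiting. In general, it is no more regular in $t$ than the rates.

\section{The obstacle problem}\label{S:obstacle}
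This section is independent of the previous ones and has its own notation. After reversing time, \eqref{reduced} is a particular case of
\begin{equation}\label{obstacle}
u\ge0,\qquad Hu=f\,1_{\{u>0\}},\qquad H=L+b\cdot D-q,\qquad L=\Tr[aD^2]-\partial_t,
\end{equation}
which we consider in an open subset of $\R^{n+1}$.

\begin{assumption}\label{A:obstacle}
The data $a,b,q,f$ are bounded Borel functions of $(x,t)$, of class $C^{1,1}$ in $x$ uniformly in $t$. For some $\nu>0$, the symmetric matrix $a$ satisfies $\nu I\le a\le\nu^{-1}I$, and $f\ge\nu$.
\end{assumption}

The data are \emph{smooth in space} if, in addition, all their spatial derivatives are bounded. We put $\Omega=\{u>0\}$, and we call $\{u=0\}$ the contact set and $\Gamma=\partial\Omega$ the free boundary. We write $z=(x,t)$, $x=(x',x_n)$, $D'=D_{x'}$, and $Q_r(z)=B_r(x)\times(t-r^2,t]$. Subscripts such as those in $u_n$ and $u_{ee}$ denote derivatives. The positive constants $c$ and $C$ may depend on the solution and on the point under study.

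\subsection{Preliminary estimates}
We use three facts about uniformly parabolic linear equations with bounded measurable coefficients.

\begin{itemize}
\item[F.1] (Krylov and Safonov \cite{KS}; see \cite[Chapter VII]{Li}.) The comparison principle, the Harnack inequality and the interior H\"older estimate hold, with a bounded right-hand side. A nonnegative supersolution that vanishes at an interior point $z$ vanishes in a small $Q_r(z)$, and hence on the component of $z$ in its time slice. A bounded solution of $Lw=0$ in $\R^n\times(-\infty,T]$ is constant.

\item[F.2] (Brandt \cite{Br}, Lieberman \cite{Li92}.) If the coefficients of $H$ and the function $Hw$ are bounded in $L^\infty_tC_x^{m,1/2}(Q_1)$, then
\[
\|w\|_{L^\infty_tC_x^{m+2,1/2}(Q_{1/2})}\le C\big(\sup_{Q_1}|w|+\|Hw\|_{L^\infty_tC_x^{m,1/2}(Q_1)}\big).
\]
By interpolation, the spatial derivatives of order at most $m+2$ are also H\"older continuous in time.

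\item[F.3] (Krylov \cite{Kr83}; see \cite[Chapter VII]{Li}.) There is $\gamma\in(0,1)$, depending only on the dimension and the ellipticity, with the following property. If $|Lw|\le K$ in $Q_1\cap\{x_n>0\}$ and $w$ vanishes continuously on $\{x_n=0\}$, then the $C^{\gamma,\gamma/2}$ norm of $w/x_n$ in $Q_{1/2}\cap\{x_n>0\}$ is at most $C(\sup|w|+K)$.
\end{itemize}

The next two lemmas, and Lemma \ref{L:convex} below, adapt classical arguments (see \cite{C77,CPS,PSU}).

\begin{lemma}\label{L:C11}
The functions $D^2u$ and $u_t$ are locally bounded. This remains true if the data are only Lipschitz in $x$ and $f$ has no sign.
\end{lemma}
\begin{proof}
Locally, $|Lu|\le C$. Let $u(z_0)=0$ and $S(r)=\sup_{Q_r(z_0)}u$. The Harnack inequality gives $u\le C_\delta r^2$ in $Q_r(z_0)\cap\{t\le t_0-\delta r^2\}$. For a small fixed $\delta$, the H\"older estimate then gives $S(r)\le\frac18S(2r)+Cr^2$. By iteration, $S(r)\le Cr^2$. Comparison with $C'(|x-x_0|^2+C'(t-t_0))$, for large $C'$, extends this bound to later times, so that
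\[
u(x,t)\le C(|x-x_0|^2+|t-t_0|).
\]
The constant is locally uniform in $z_0$. If $z\in\Omega$ has small parabolic distance $d$ to the contact set, then $u\le Cd^2$ in $Q_{d/2}(z)$, and F.2 gives $|D^2u(z)|\le C$. The equation then bounds $u_t$. Both derivatives vanish almost everywhere on the contact set.
\end{proof}

Consequently, near any point of $\Gamma$,
\begin{equation}\label{basic}
|Du|^2\le Cu,\qquad Lu=F1_\Omega,\qquad F\equiv f-b\cdot Du+qu\ge\nu/2,\qquad |DF|\le C,
\end{equation}
and $|Lu_e|\le C$ in $\Omega$ for every unit vector $e$.

\begin{lemma}\label{L:growth}
Let $w$ be continuous in $\overline{Q_r(z_1)}$, with $w(z_1)>0$ and $Lw\ge\kappa>0$ in $\{w>0\}$. Then $\sup_{Q_r(z_1)}w\ge c_0\kappa r^2$, where $c_0=(1+2n/\nu)^{-1}$.
\end{lemma}
\begin{proof}
The function $w-c_0\kappa(|x-x_1|^2+t_1-t)$ is a subsolution in $\{w>0\}$. It is positive at $z_1$ and nonpositive where $w=0$. Hence it is positive somewhere on the parabolic boundary of $Q_r(z_1)$.
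\end{proof}

In particular, by continuity,
\begin{equation}\label{nondeg}
\sup_{Q_r(z)}u\ge cr^2\qquad\text{for $z\in\Gamma$ and small $r$.}
\end{equation}

\subsection{Blow-ups}
A \emph{global solution} is a solution of \eqref{obstacle} in $\R^{n+1}$, with $D^2u$ and $u_t$ bounded, for data such that $b=0$, $q=0$, and $a$ and $f$ depend only on $t$.

Let $z_j\in\Gamma$ converge to a point of $\Gamma$, let $r_j\to0$, and put
\[
u^j(x,t)=r_j^{-2}u(x_j+r_jx,t_j+r_j^2t).
\]
Denote the rescaled coefficient and right-hand side in \eqref{basic} by $a^j$ and $F^j$. Their spatial gradients are $O(r_j)$. Along a subsequence, $u^j\to u^0$ and $Du^j\to Du^0$ locally uniformly, while $a^j(0,\cdot)$ and $F^j(0,\cdot)$ converge weakly-$*$ to some $a^0$ and $f^0$. Since $a^j(0,t)$ commutes with spatial derivatives, $\Tr[a^jD^2u^j]\to\Tr[a^0D^2u^0]$ in distributions. Thus $u^0$ solves the limit equation where it is positive, and so it is a global solution. By F.2, $D^2u^j\to D^2u^0$ locally uniformly in any cylinder in which all $u^j$ are positive. The same argument applies to global solutions with common bounds and with zeros in a fixed compact set.

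When $z_j=z_0$ for all $j$, we call $u^0$ a \emph{blow-up} of $u$ at $z_0$. By \eqref{nondeg}, the origin lies on its free boundary. By a diagonal argument, the blow-ups of $u^0$ at the origin are again blow-ups of $u$ at $z_0$.

\begin{lemma}\label{L:convex}
Every global solution is convex in $x$.
\end{lemma}
\begin{proof}
Suppose that $\inf_\Omega u_{ee}=-m<0$. Choose $z_j\in\Omega$ with $0>u_{ee}(z_j)\to-m$, and let $d_j=\sup\{r:Q_r(z_j)\subset\Omega\}$. If $d_j=\infty$, then by F.1 $u_{ee}$ is a negative constant for $t\le t_j$, which contradicts $u\ge0$. We can therefore rescale at $z_j$ with radius $d_j$. The rescaled solutions have zeros in $\overline{Q_1}$.

A limit $u^0$ satisfies $Lu^0_{ee}=0$ and $u^0_{ee}\ge-m$ in $Q_1\cup\{u^0>0\}$, with $u^0_{ee}(0,0)=-m$. By F.1, $u^0_{ee}=-m$ in $Q_1$, and then on a whole component of $\{u^0(\cdot,t)>0\}$ for some $t$. On a line in the direction $e$ through this component, $u^0$ is a concave parabola until it reaches zero. It does so with nonzero slope, which is impossible for a nonnegative $C^1$ function.
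\end{proof}

A bounded convex function is constant, and $u_t$ is bounded. Hence a global solution that is constant in $x$ at one time is independent of $x$ at all times.

\begin{defi}
A global solution is \emph{one-sided} if it is not independent of $x$ and, at some time, it is bounded on a nonempty open convex cone $-\cC$.
\end{defi}

\begin{lemma}\label{L:cone}
Let $u$ be one-sided, and let $K\subset\R^{n+1}$ and $E\subset\cC$ be compact. For large $N$, we have $u\le Nu_e$ in $K$ for all $e\in E$.
\end{lemma}
\begin{proof}
At every time, $u$ is bounded on $-\cC$. By convexity, $u_e\ge0$ for all $e\in\cC$. It follows that
\[
u(x-Ne,t)\downarrow m(t)\equiv\inf u(\cdot,t)\qquad\text{as }N\to\infty,
\]
and the convergence is locally uniform in $(x,t,e)$ by Dini's theorem. Passing to the limit in the equation gives $m'=-f$ where $m>0$.

If $m(t_1)>0$, then $m>0$ on $(-\infty,t_1]$, and F.1 shows that $D^2u$ is constant there. A polynomial bounded on an open cone is constant, so $u$ would be independent of $x$. Thus $m\equiv0$. By Lemma \ref{L:growth}, $u(x-Ne,t)=0$ on $K\times E$ for large $N$, and convexity gives the result.
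\end{proof}

The next lemma will be used to exclude blow-ups that are independent of $x$. Let
\[
P_R=\{(x,t):t<0,\ |x|\le R|t|^{1/2}\},\qquad R_0=4\sqrt{n/\nu}.
\]

\begin{lemma}\label{L:flat}
Suppose that $0\in\Gamma$ and that all blow-ups at $0$ are independent of $x$. Let $R\ge R_0$. Then, for $t$ close to $0$:
\begin{itemize}
\item[1)] $P_R$ is contained in $\Omega$;
\item[2)] if $w>0$ and $Hw\le0$ in $P_R$, then $w\ge c|t|^{1/4}$ in $P_{R/2}$;
\item[3)] no derivative $w=u_e$ satisfies the hypothesis of 2).
\end{itemize}
\end{lemma}
\begin{proof}
A blow-up that is independent of $x$ is nonincreasing in $t$. By \eqref{nondeg}, it is positive for $t<0$. Compactness gives 1).

The function $\phi=|t|^{1/4}-R^{-2}|x|^2|t|^{-3/4}$ vanishes on the lateral boundary of $P_R$, and in $P_R$
\[
H\phi\ge\Big(\frac14-\frac{2n}{\nu R^2}\Big)|t|^{-3/4}-C|t|^{-1/4}\ge0
\]
for small $|t|$. Comparing $w$ with a small multiple of $\phi$ gives 2). Finally, 3) follows from 2), since $|Du(0,t)|\le C|t|^{1/2}$.
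\end{proof}

\subsection{Regular points}
\begin{defi}\label{D:regular}
A point $z_0\in\Gamma$ is \emph{regular} if
\[
\limsup_{r\to0}\ \frac{|\{u(\cdot,t_0)=0\}\cap B_r(x_0)|}{r^n}\cdot\frac{\sup_{B_r(x_0)}u(\cdot,t_0)}{r^2}>0 .
\]
Otherwise, it is \emph{singular}.
\end{defi}

The first factor is the density used by Caffarelli \cite{C77}. The second excludes solutions such as $\max(-t,0)$, which can occur because we assume no monotonicity in time. The next two propositions show that a point is regular if and only if it has a one-sided blow-up.

\begin{prop}\label{P:onesided}
At a regular point, some blow-up is one-sided.
\end{prop}
\begin{proof}
Both factors in Definition \ref{D:regular} are bounded. Hence there is a blow-up $w$ such that $w(\cdot,0)\not\equiv0$ and the convex set $\{w(\cdot,0)=0\}$ has positive measure. This set contains the origin and a ball $B_{2\delta}(\bar x)$, which we may choose with $|\bar x|>2\delta$. Every blow-up of $w$ at the origin vanishes, at time $0$, on the cone generated by this ball. It therefore suffices to show that one of them depends on $x$.

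Suppose not. We apply Lemma \ref{L:flat} to $w$, with $R=2R_0+2$. Fix $t_1<0$ such that $w>0$ in $P_R\cap\{t\ge t_1\}$. We claim that $D^2w(0,t_1)\ne0$. Otherwise, F.1 applied to $\Delta w\ge0$ shows that $w(\cdot,t_1)$ is affine on a component of its positivity set. That component has no boundary point, since $w$ and $Dw$ would both vanish there. So $w(\cdot,t_1)$ is constant, and $w$ is independent of $x$, which is false.

We can thus choose a unit vector $e$ and $\ell>0$ with $\ell e\in B_\delta(\bar x)$ and $w_{ee}(0,t_1)>0$. By F.1, $w_{ee}>0$ in $P_R\cap\{t>t_1\}$. Lemma \ref{L:flat} gives $w_{ee}\ge c|t|^{1/4}$ in $P_{R_0+1}$ for small $|t|$. On the other hand, convexity gives
\[
\ell\,w_e(x,t)\le w(x+\ell e,t)\le C|t|\qquad\text{for }|x|<\delta.
\]
Consequently, in $P_{R_0}$ and for small $|t|$,
\[
-w_e(x,t)=-w_e(x+|t|^{1/2}e,t)+\int_0^{|t|^{1/2}}w_{ee}(x+se,t)ds\ge c|t|^{3/4}-C|t|>0 .
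\]
Since $-w_e$ solves the homogeneous equation there, this contradicts statement 3) of Lemma \ref{L:flat}.
\end{proof}

\begin{prop}\label{P:graph}
Suppose that $0\in\Gamma$ has a one-sided blow-up. After a rotation in $x$, we have $\Omega=\{x_n>g(x',t)\}$ near the origin. Moreover, with $d=(x_n-g(x',t))^+$,
\begin{equation}\label{graph}
\begin{gathered}
|g(x',t)-g(y',s)|\le C(|x'-y'|+|t-s|^{1/2}),\\
cd^2\le u\le Cd^2,\qquad cd\le u_n\le|Du|\le Cd .
\end{gathered}
\end{equation}
In particular, all points of $\Gamma$ near the origin are regular.
\end{prop}
\begin{proof}
Let $u^j\to u^0$, with $u^0$ one-sided. Rotate so that $e_n\in\cC$, and let $E\subset\cC$ be a compact neighborhood of $e_n$. Write $K_m=B_m\times(-m^2,m^2)$, and take $N$ from Lemma \ref{L:cone} for $\overline{K_3}$. To lighten the notation, we write $u$ for $u^j$ with $j$ large, so that $|Lu_e|\le Cr_j$ in $\Omega$.

The first step is classical. For $e\in E$, the function $w=u-Nu_e$ is at most $o(1)$ in $K_3$. It vanishes on the contact set, and $Lw\ge\nu/4$ in $\Omega$. By Lemma \ref{L:growth}, $w\le0$ in $K_2$. Hence
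\[
u\le Nu_n\quad\text{and}\quad|Du|\le C_1u_n\qquad\text{in }K_2,
\]
where $C_1$ depends only on $E$.

We cannot differentiate the equation in time, so we consider next $w=\epsilon\sqrt u-u_n$. In $K_2\cap\{w>0\}$, the preceding inequalities give $0<\sqrt u\le N\epsilon$ and $|Du|^2\le C_1^2\epsilon^2u$. For small $\epsilon$ and large $j$, in that set,
\[
Lw=\frac{\epsilon}{2\sqrt u}\Big(F-\frac{aDu\cdot Du}{2u}\Big)-Lu_n\ge\frac{\nu}{8N}-Cr_j\ge\frac{\nu}{16N},\qquad w\le N\epsilon^2 .
\]
If $N\epsilon^2<c_0\nu/(16N)$, Lemma \ref{L:growth} shows that $w\le0$ in $K_1$.

We return to the original solution. Near the origin, $\partial_n\sqrt u\ge\epsilon/2$ in $\Omega$. By Lemma \ref{L:C11} and \eqref{basic}, $\sqrt u$ is Lipschitz in $x$ and $1/2$-H\"older in $t$. Since $0\in\Gamma$, it follows that $u>0$ for $x_n>C(|x'|+|t|^{1/2})$, and that $u=0$ for $x_n<-C(|x'|+|t|^{1/2})$. Thus $g(x',t)=\sup\{x_n:u(x,t)=0\}$ is well defined locally, and $cd\le\sqrt u\le Cd$. Together with the modulus of continuity of $\sqrt u$, this gives \eqref{graph}.
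\end{proof}

\subsection{Log-concavity}
In this subsection and the next, the origin is a regular point, and the coordinates are those of Proposition \ref{P:graph}.

Given $z_j\in\Omega$ with $z_j\to0$, we can rescale $u$ with radius $d(z_j)$ at the point of $\Gamma$ that lies below $z_j$. We call a limit $u^0$ of these rescalings a \emph{limit along} $(z_j)$. It is a global solution that satisfies \eqref{graph} in all of $\R^{n+1}$, for a graph through the origin. Along the subsequence, the values of $u_{nn}$ and of $uu_{nn}/u_n^2$ at $z_j$ converge to the corresponding values for $u^0$ at $(e_n,0)$.

\begin{lemma}\label{L:unn}
Near the origin, $u_{nn}\ge c$ in $\Omega$.
\end{lemma}
\begin{proof}
Otherwise, some limit $u^0$ has $u^0_{nn}(e_n,0)\le0$. By Lemma \ref{L:convex} and F.1, $u^0_{nn}(se_n,0)=0$ for all $s>0$. This contradicts $u^0(se_n,0)\ge cs^2$.
\end{proof}

We may therefore use the hodograph variables
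\[
y=(y',p)=(x',u_n(x,t))
\]
of Kinderlehrer and Nirenberg \cite{KN}. They map $\Omega$ locally onto $\{p>0\}$, and $p$ is comparable to $d$. The matrix $J=\partial y/\partial x$ and its inverse are bounded. By F.2, inside $\Omega$ the change of variables is $C^2$ in space and locally Lipschitz in time. If $w(x,t)=W(y,t)$, the chain rule gives
\begin{equation}\label{chain}
\cP W=-Lw+W_p\,Lu_n,\qquad\text{where}\quad\cP=\partial_t-\Tr[AD_y^2],\quad A=JaJ^T .
\end{equation}
The operator $\cP$ is uniformly parabolic. Even when $a$ is constant, $A$ need not have a limit at $p=0$. The following proposition compensates for this.

\begin{prop}\label{P:log}
Near the origin, $u\,u_{nn}\le(1-c)u_n^2$ in $\Omega$.
\end{prop}
\begin{proof}
It suffices to prove that $u^0u^0_{nn}<(u^0_n)^2$ at $(e_n,0)$ for every limit $u^0$ along a sequence $(z_j)$. Lemma \ref{L:unn} passes to the limit, so the hodograph variables of $u^0$ cover the whole half-space.

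\textbf{Reduction to one dimension:} For $l<n$, write $u^0_l$ as a function $W(y,t)$. By \eqref{chain} and \eqref{graph}, $\cP W=0$ and $|W|\le Cp$. Applying F.3 on cylinders of radius $R\to\infty$, we find that $W/p$ is constant. Hence $u^0(x,t)=\phi(\xi\cdot x,t)$ for a constant vector $\xi$ with $\xi_n=1$.

The function $v(s,t)=\phi_s(s,t)$ is comparable to $(s-\beta(t))^+$, where $\beta$ is continuous and $\beta(0)=0$. In $\{s>\beta(t)\}$, it satisfies $c\le v_s\le C$ and $v_t=(a^0(t)\xi\cdot\xi)v_{ss}$. After a bi-Lipschitz change of time that fixes $0$, we have $v_t=\frac12v_{ss}$.

\textbf{Log-concavity of $v$:} Let $B$ be a real Brownian motion started at zero. For $t>-T$, consider the event
\[
\mathcal E=\{s+B_\tau>\beta(t-\tau)\text{ for all }0\le\tau\le t+T\}.
\]
Optional stopping gives $v(s,t)=E[v(s+B_{t+T},-T)1_{\mathcal E}]$. Define
\[
v^T(s,t)=E\big[(s+B_{t+T}-\beta(-T))1_{\mathcal E}\big].
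\]
Then $cv\le v^T\le Cv$, with constants independent of $T$. By the Markov property, $v^T$ solves the same heat equation as $v$.

Pr\'ekopa's theorem \cite{Pr} states that the marginals of a log-concave function are log-concave. In the definition of $v^T$, replace $\mathcal E$ by the constraints $s+B_\tau\ge\beta(t-\tau)+\epsilon$ at finitely many times, including $t+T$. The resulting Gaussian integral is log-concave in $s$. Letting the times become dense, and then $\epsilon\downarrow0$, shows that $v^T(\cdot,t)$ is log-concave.

In the variables $(p,t)$ with $p=v(s,t)$, the function $v^T$ solves $W_t=\frac12v_s^2W_{pp}$, and $cp\le W\le Cp$. Apply F.3 on a cylinder of radius $\sqrt T/2$. It shows that the oscillation of $v^T(\cdot,0)/v(\cdot,0)$ on each bounded subinterval of $(0,\infty)$ is $O(T^{-\gamma/2})$. Along a subsequence, $v^T(\cdot,0)$ thus converges to a positive multiple of $v(\cdot,0)$. So $v(\cdot,0)$ is log-concave.

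\textbf{Strict inequality:} Put $m=v_s(1,0)/v(1,0)>0$. Log-concavity gives
\[
\phi(1,0)=\int_0^1v(s,0)ds\le v(1,0)\int_0^1e^{-m(1-s)}ds<\frac{v(1,0)}{m}.
\]
This is the inequality $\phi\phi_{ss}<\phi_s^2$ at $(1,0)$.
\end{proof}

\subsection{The smoothness result}
Until the statement of Theorem \ref{T:smooth}, the data are smooth in space. We work in a fixed small set $\{|y'|<\delta,\ 0<p<\delta,\ |t|<\delta^2\}$, and call its face $\{p=0\}$ the flat boundary. For a function that is smooth in $y$, we write
\[
W=\cO(p^\mu)\quad\text{if}\quad|D_y^mW|\le C_mp^{\mu-m}\ \text{ for every }m\ge0,
\]
locally up to the flat boundary. Exponents add under products, and a derivative lowers the exponent by one.

Consider the partial Legendre transform $U(y,t)=px_n-u(x,t)$. For $l,m<n$,
\begin{gather*}
U_p=x_n,\qquad U_l=-u_l,\qquad U_t=-u_t,\\
u_{nn}=\frac1{U_{pp}},\qquad u_{ln}=-\frac{U_{lp}}{U_{pp}},\qquad u_{lm}=-U_{lm}+\frac{U_{lp}U_{mp}}{U_{pp}} .
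\end{gather*}
On the flat boundary, $U=0$ and $U_p=g$. By \eqref{graph} and F.2, we have $|D^mu|\le C_md^{2-m}$ for all $m$. Inverting the hodograph map, we obtain
\begin{equation}\label{start}
D^2U=\cO(1),\qquad D'U=\cO(p),\qquad A=\cO(1).
\end{equation}
With $\xi=(-D'U_p,1)$, the equation $Lu=F$ becomes
\begin{equation}\label{legendre}
U_t=\sum_{l,m<n}a^{lm}U_{lm}-\frac{a\xi\cdot\xi}{U_{pp}}+F .
\end{equation}
Here $a$ and $F$ are smooth functions of $(DU,U,y)$, uniformly in $t$. Since $D_xu_n=\xi/U_{pp}$, the derivative of the right-hand side with respect to $D^2U$ is the matrix $A$. For $U^\beta=\partial_{y'}^\beta U$, with $|\beta|\ge1$, differentiation of \eqref{legendre} therefore gives
\begin{equation}\label{diff}
\cP U^\beta=R_\beta .
\end{equation}
The remainder $R_\beta$ is a finite sum of terms of the form
\begin{equation}\label{remainder}
\cO(1)\prod_lD^{m_l}U^{\beta_l},\qquad m_l\le2,\quad|\beta_l|<|\beta|,\quad\sum_l|\beta_l|\le|\beta| .
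\end{equation}
The lower-order terms $U^\beta$ and $DU^\beta$ are of this form, since one tangential derivative can be moved into $D^{m_l}$.

\begin{lemma}\label{L:linear}
\begin{itemize}
\item[1)] Let $\mu\in(0,2)\setminus\{1\}$. If $W$ vanishes continuously on the flat boundary and $\cP W=\cO(p^{\mu-2})$, then $W=\cO(p^{\min(\mu,1)})$.
\item[2)] If $W=\cO(p)$ and $\cP W=\cO(1)$, then $D'W=\cO(p^\gamma)$ and $D^2W=\cO(p^{\gamma-1})$.
\end{itemize}
\end{lemma}
\begin{proof}
For 1), put $\omega(p)=p^\mu$ if $\mu<1$, and $\omega(p)=2p-p^\mu$ if $\mu>1$. In a small backward half-cylinder centered at $(y_1',0,t_1)$,
\[
\cP\big(\omega(p)+|y'-y_1'|^2+t_1-t\big)\ge cp^{\mu-2}.
\]
Comparison gives $|W(y_1',p,t_1)|\le C\omega(p)$. The derivatives are then estimated by F.2, rescaled to the cylinders $Q_{p/2}(y,t)$.

For 2), F.3 gives on each $Q_{p_1/2}(y_1,t_1)$ a constant $\ell$ such that $|W-\ell p|\le Cp_1^{1+\gamma}$. We apply F.2 to $W-\ell p$.
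\end{proof}

The next proposition recovers the second normal derivative from the tangential derivatives, with no loss in the exponent. It is here that log-concavity is used.

\begin{prop}\label{P:normal}
Let $0<\mu\le1$. If $W=\cO(p)$, $\cP W=\cO(1)$ and $D'W=\cO(p^\mu)$, then $D^2W=\cO(p^{\mu-1})$.
\end{prop}
\begin{proof}
We treat $y'$ as a parameter, and introduce
\[
\cN=\partial_t-A^{nn}\partial_p^2,\qquad\cM=\cN-\Big(\partial_pA^{nn}-\frac{2A^{nn}}{p}\Big)\partial_p,\qquad\Psi[W]=pW_p-W .
\]
Since $\partial_p\Psi[W]=pW_{pp}$, a direct computation gives
\begin{equation}\label{commute}
\cM\Psi[W]=\Psi[\cN W].
\end{equation}
The hypotheses imply $\cN W=\cO(p^{\mu-1})$. Hence $\cM\Psi[W]=\cO(p^{\mu-1})$.

We build a barrier from $Z=pU_p-U$, which is $u$ written in the hodograph variables. We have $Z_p=pU_{pp}$, so Proposition \ref{P:log} gives
\begin{equation}\label{barrier}
cp^2\le\Psi[Z]=\frac{u_n^2}{u_{nn}}-u\le Cp^2 .
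\end{equation}
By \eqref{chain}, $\cP Z=-F+\cO(p)$. By \eqref{start} and \eqref{diff}, statement 2) of Lemma \ref{L:linear} applies to each $U_l$ with $l<n$. It shows that
\[
Z_{lp}=pU_{lpp}=\cO(p^\gamma),\qquad Z_{lm}=pU_{lmp}-U_{lm}=\cO(p^\gamma),\qquad l,m<n .
\]
Thus $\cN Z=-F+\cO(p^\gamma)$. Since $\partial_pF$ is bounded, \eqref{commute} yields
\[
\cM\Psi[Z]=F+O(p^\gamma)\ge\nu/4
\]
for small $p$. The exponent $(1+\mu)/2$ is at most one, so $Y=\Psi[Z]^{(1+\mu)/2}$ satisfies
\[
cp^{1+\mu}\le Y\le Cp^{1+\mu},\qquad\cM Y\ge cp^{\mu-1}.
\]

Take a small rectangle $(0,\delta_1)\times(t_1,t_2)$ and a smooth cutoff $\eta(t)$ that vanishes at $t_1$. The function $\eta\Psi[W]$ is bounded and tends to zero as $p\to0$. It also satisfies $|\cM(\eta\Psi[W])|\le Cp^{\mu-1}$. The operator $\cM$ has no zeroth-order term, and its coefficients are bounded away from $p=0$. Applying the maximum principle in $\{p>\epsilon\}$ and letting $\epsilon\to0$, we get $|\eta\Psi[W]|\le CY$. Therefore $|\Psi[W]|\le Cp^{1+\mu}$, locally uniformly in $(y',t)$.

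Now apply F.2 to $\cM$, in one space dimension and at scale $p$. It gives $|pW_{pp}|=|\partial_p\Psi[W]|\le Cp^\mu$. With the hypotheses, this proves
\[
|D^2W|+|W_t|\le Cp^{\mu-1}.
\]
On $Q_{p_1/2}(y_1,t_1)$, the function $W$ thus differs from an affine function of $y$ by at most $Cp_1^{1+\mu}$. Applying F.2 to this difference, with the operator $\cP$, estimates all higher derivatives.
\end{proof}

We can now prove the main result.

\begin{teo}\label{T:smooth}
Let $u$ solve \eqref{obstacle} under Assumption \ref{A:obstacle}, and let $z_0\in\Gamma$ be regular. After a rotation in $x$, there is a neighborhood of $z_0$ in which $\Omega=\{x_n>g(x',t)\}$, all points of $\Gamma$ are regular, and the following statements hold:
\begin{itemize}
\item[1)] $g$ is $1/2$-H\"older in $t$, and $D'g$ exists and is H\"older continuous in $(x',t)$;
\item[2)] if the data are smooth in space near $z_0$, then $g(\cdot,t)\in C^\infty$ for every $t$ and, for every multi-index $\beta$,
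\begin{equation}\label{main}
|\partial_{x'}^\beta g(x',t)-\partial_{x'}^\beta g(y',s)|\le C_\beta\big(|x'-y'|+|t-s|^{1/2}\big).
\end{equation}
\end{itemize}
\end{teo}
\begin{proof}
Propositions \ref{P:onesided} and \ref{P:graph} give the graph and its regularity in $t$. The Legendre transform is defined under Assumption \ref{A:obstacle} alone, and $U/p\to g$ uniformly as $p\to0$. For $l<n$, the function $U_l=-u_l$ vanishes at $p=0$, and $\cP U_l$ is bounded by \eqref{chain}. By F.3, $\partial_l(U/p)=U_l/p$ is H\"older continuous up to $p=0$. This proves 1).

To prove 2), we show by induction on $m$ that
\begin{equation}\label{induction}
D^2U^\beta=\cO(1)\quad\text{and}\quad D'U^\beta=\cO(p)\qquad\text{for }|\beta|\le m .
\end{equation}
The case $m=0$ is \eqref{start}. Let $m\ge1$, and assume the claim for $m-1$. For $|\beta|=m$, we have $U^\beta=\cO(p)$, and $\cP U^\beta=\cO(1)$ by \eqref{remainder}. By Lemma \ref{L:linear},
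\begin{equation}\label{mu}
D'U^\beta=\cO(p^\mu)\qquad\text{for all }|\beta|=m
\end{equation}
holds with some irrational $\mu\in(0,\gamma]$.

Suppose that \eqref{mu} holds with an irrational $\mu<1$. Proposition \ref{P:normal} gives $D^2U^\beta=\cO(p^{\mu-1})$ for $|\beta|=m$. Let $|\beta'|=m+1$. Each product in $R_{\beta'}$ has at most two factors with $|\beta_l|=m$, and its other factors are $\cO(1)$. Hence
\[
\cP U^{\beta'}=\cO(p^{2\mu-2}).
\]
By \eqref{mu}, $U^{\beta'}$ vanishes continuously on the flat boundary. Statement 1) of Lemma \ref{L:linear} now shows that \eqref{mu} holds with $\min(2\mu,1)$ in place of $\mu$. After finitely many doublings, it holds with $\mu=1$. One more use of Proposition \ref{P:normal} completes the induction.

By \eqref{induction} and the equations, $\partial_p(U^\beta/p)$ and $\partial_tU^\beta$ are locally bounded up to the flat boundary, for every $\beta$. Thus all tangential derivatives of $U/p$ converge locally uniformly as $p\to0$. It follows that $g$ is smooth in $x'$, with locally bounded derivatives, and that $|U^\beta/p-\partial^\beta g|\le Cp$. Therefore,
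\[
|\partial^\beta g(x',t)-\partial^\beta g(x',s)|\le Cp+C|t-s|/p .
\]
The choice $p=|t-s|^{1/2}$, for small $|t-s|$, gives \eqref{main}.
\end{proof}

\subsection{Singular points}
To finish this section, we describe the singular points. We apply Caffarelli's two-phase monotonicity argument \cite{C93} to the spatial derivatives of $u$, as is done in \cite{C98,CPS}. This requires no time regularity of $b$, $q$ or $f$.

Let $\varphi_s(x)=(4\pi s)^{-n/2}e^{-|x|^2/4s}$. For Lipschitz functions $w_\pm\ge0$ with $w_+w_-=0$, put
\[
I_\pm=\int w_\pm^2\varphi_s\,dx,\qquad E_\pm=\int|Dw_\pm|^2\varphi_s\,dx,\qquad\Xi=2s^{-2}\big(sE_+I_-+sE_-I_+-I_+I_-\big).
\]
By Ehrhard's symmetrization \cite{Eh}, $2sE_\pm/I_\pm$ is at least the first Gaussian Dirichlet eigenvalue of a half-space with the same measure as $\{w_\pm>0\}$. This eigenvalue is strictly decreasing in the measure. By the Beckner--Kenig--Pipher inequality (see \cite{CK}), the eigenvalues of two complementary half-spaces add up to at least $2$. Hence
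\begin{equation}\label{BKP}
\Xi\ge0,\quad\text{and $\Xi=0$ implies that $I_+I_-=0$ or $|\{w_+=w_-=0\}|=0$.}
\end{equation}

\begin{teo}\label{T:sing}
Let $u$ solve \eqref{obstacle} under Assumption \ref{A:obstacle}, with $a$ independent of $t$, and let $z_0\in\Gamma$ be singular. Then $|\{u=0\}\cap Q_r(z_0)|=o(r^{n+2})$. Furthermore, there is a symmetric matrix $M\ge0$ such that, for $t\le t_0$,
\[
u(x,t)=\tfrac12M(x-x_0)\cdot(x-x_0)+\int_t^{t_0}\big(f(x_0,s)-\Tr[a(x_0)M]\big)ds+o\big(|x-x_0|^2+|t-t_0|\big).
\]
\end{teo}
\begin{proof}
By Proposition \ref{P:graph}, no blow-up at $z_0$ is one-sided. After an affine change of variables, $z_0=0$ and $a(0)=I$. Fix a unit vector $e$ and a cutoff $\psi(x)\ge0$ that equals one near zero. Take $w_\pm=\psi\,(u_e)^\pm(\cdot,-s)$.

We have $|u_e(x,-s)|\le C(|x|+s^{1/2})$, $|Du_e|\le C$ and $|a-I|\le C|x|$. Moreover, $\partial_tu_e-\operatorname{div}(aDu_e)$ is bounded in $\{u_e\neq0\}\subset\Omega$. Testing this equation with $(\pm u_e-\epsilon)^+\psi^2\varphi_s$, and letting $\epsilon\to0$, gives
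\[
I_\pm'(s)=2E_\pm(s)+O(s^{1/2}),\qquad I_\pm(s)\le Cs .
\]
Thus $\Phi=s^{-2}I_+I_-\ge0$ satisfies $s\Phi'=\Xi+O(s^{1/2})$. By \eqref{BKP}, the limit $\Phi(0+)$ exists, and $\Xi(s)/s$ is integrable at zero.

Let $u^0$ be any blow-up. The quantities $\Phi$ and $\Xi$ are invariant under rescaling, and $E_\pm$ is lower semicontinuous. By Fatou's lemma, the corresponding quantities for $u^0_e$ satisfy $\Xi^0(s)=0$ for almost every $s$, and $\Phi^0\equiv\Phi(0+)$.

Fix $s$ such that $\Xi^0(s)=0$ for $e=e_1,\dots,e_n$, and suppose that $\{u^0(\cdot,-s)=0\}$ has positive measure. By \eqref{BKP}, $u^0(\cdot,-s)$ is monotone in each coordinate, so it is bounded on an orthant. As $u^0$ is not one-sided, it is independent of $x$. It is then positive for $t<0$ by \eqref{nondeg}, which is a contradiction.

Hence $\Delta u^0-u^0_t=f^0(t)$ for $t<0$. By F.1, $D^2u^0$ is a constant matrix $M\ge0$ there. Since $u^0$ and $Du^0$ vanish at the origin,
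\[
u^0(x,t)=\tfrac12Mx\cdot x+\int_t^0(f^0(s)-\Tr M)ds,\qquad t\le0 .
\]
For this function, $\Phi^0=|Me|^4$. So $M^2$, and therefore $M$, is the same for all blow-ups. The expansion follows, because $\int_t^0f(0,r_j^2s)ds\to\int_t^0f^0(s)ds$ locally uniformly. Finally, $F^j1_{\{u^j>0\}}$ and $F^j$ both converge weakly-$*$ to $f^0$ in $Q_1$. Since $F^j\ge\nu/2$, we get $|\{u^j=0\}\cap Q_1|\to0$.
\end{proof}

\section{The optimal stopping boundary}\label{S:boundary}
We return to the notation of Section \ref{S:stop}. Let $\Theta_i$ be the set of levels that can be reached from $i$ in one or more transitions whose rates are not identically zero. Define the closed, nowhere dense set
\[
N_i=\bigcup_{j\in\Theta_i}\partial\{x\in\R^n:u_j(x,0)=0\}.
\]
Regular and singular points of $\partial S_i$ are defined by applying Definition \ref{D:regular} to $u_i$.

\begin{teo}\label{T:switch}
Let Assumptions \ref{A:process} and \ref{A:payoff} hold. Then $D^2V^*$ and $\partial_tV^*$ are locally bounded, and $DV^*=-Dh$ on each $S_i$. Let $z_0=(x_0,t_0)\in\partial S_i$, and suppose that the cost of waiting \eqref{cost} is bounded below by a positive constant near $z_0$. The following statements are true:
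\begin{itemize}
\item[1)] if $z_0$ is regular then, after a rotation, $S_i=\{x_n\le g(x',t)\}$ near $z_0$, where $g$ is $1/2$-H\"older in $t$ and $D'g$ is H\"older continuous;
\item[2)] if $z_0$ is regular and $x_0\notin N_i$, then $g$ is $C^\infty$ in $x'$ and satisfies \eqref{main};
\item[3)] if $z_0$ is singular, then $|S_i\cap(B_\delta(x_0)\times[t_0,t_0+\delta^2))|=o(\delta^{n+2})$, and $u_i$ has the expansion of Theorem \ref{T:sing}, with time reversed.
\end{itemize}
\end{teo}
\begin{proof}
By Proposition \ref{P:HJB} and the Sobolev embedding, $DV^*$ is continuous. Since $u_i\ge0$, we have $Du_i=0$ on $S_i$. Moreover, $f_i$ is locally Lipschitz in $x$, so Lemma \ref{L:C11} applies to \eqref{reduced} at every level. This proves the first assertion, and it shows that $f_i$ is locally $C^{1,1}$ in $x$, uniformly in $t$. Hence Assumption \ref{A:obstacle} holds near $z_0$, with $a=\frac12\sigma\sigma^T(\cdot,i)$. Theorems \ref{T:smooth} and \ref{T:sing} give 1) and 3).

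For 2), it suffices to show that $V^*(\cdot,0,j)$ is smooth outside $N_i$ for every $j\in\Theta_i$. Suppose that these functions are locally of class $C^{m,1/2}$ there, which is true for $m=0$. Let $x\notin N_i$ and $j\in\Theta_i$. Either $V^*(\cdot,0,j)=-h(\cdot,j)$ near $x$, or $u_j>0$ near $(x,0)$. In the second case, $f_j$ is $C^{m,1/2}$ in space, because $\Theta_j\subset\Theta_i$. By F.2, $u_j(\cdot,0)$ is $C^{m+2,1/2}$ near $x$. The result follows by induction.
\end{proof}

\begin{remark}
The hypothesis on $f_i$ holds, for any bounded rates, if $\cA_ih(x_0,i)>\Pi(x_0,i)$ and $V^*(x_0,0,j)\le-h(x_0,i)$ whenever $\lambda_{i,j}\not\equiv0$. The second inequality says that no change of policy would improve on stopping at once. We make no claim about the boundary at points where the hypothesis fails. We also note that statement 2) is empty when the rates are constant and level $i$ can recur, since $N_i$ then contains the whole boundary.
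\end{remark}

\section{The case of a subsidy withdrawal}\label{S:example}
In this section, there are two levels. Level $1$ is subsidized and ends with hazard rate $\lambda(t)=\lambda_{1,2}(t)$. Level $2$ is permanent. A firm that invests at level $i$ secures a tariff of present value $K_i$ and pays for $n$ inputs, so it gains
\[
G_i(x)=K_i-\sum_{l=1}^ne^{x_l}.
\]

\begin{assumption}\label{A:example}
The process $X$ is a Brownian motion with constant drift and nondegenerate covariance, which are the same at both levels. The interest rate $r>0$ is constant, $\Pi=0$, $h(\cdot,i)=-G_i$, and $K_1>K_2>0$. The growth rates $\mu_l$, defined by $E[e^{X^l_s}]=e^{x_l+\mu_ls}$, satisfy $0\le\mu_l<r$. The hazard rate $\lambda\ge0$ is a bounded Borel function.
\end{assumption}

The firm never invests with a negative gain. We may therefore modify $G_i$ smoothly where $G_i<-1$, keeping it negative and making it constant where $G_i<-2$. This changes neither the value nor the stopping region, and Assumption \ref{A:payoff} then holds. We write $V_1(x,t)=V^*(x,t,1)$ and $V_2(x)=V^*(x,t,2)$.

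\begin{teo}\label{T:example}
Under Assumption \ref{A:example}, the following statements are true:
\begin{itemize}
\item[1)] every point of $\partial S_1$ is regular, and near it $\partial S_1$ is a graph that satisfies \eqref{main}. In particular, at every age, the investment boundary is a $C^\infty$ hypersurface of $\R^n$;
\item[2)] let $n=1$, so that $S_1=\{x\le g(t)\}$. If $g$ is H\"older continuous on an open interval, with an exponent larger than $1/2$, then $\lambda$ agrees almost everywhere on that interval with a locally H\"older continuous function.
\end{itemize}
Thus, the exponent $1/2$ in \eqref{main} cannot be improved, even for continuous rates.
\end{teo}
\begin{proof}
We start with some elementary properties. Clearly $V_2>0$. By Proposition \ref{P:HJB}, the set $\Sigma=\{V_2=G_2\}$ is thus nonempty, and it is reached with positive probability. Use its entry time as a strategy at level $1$. Since $\lambda$ is bounded, the subsidy is still in force at that time with positive probability. Hence
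\begin{equation}\label{strict}
V_1>V_2>0 .
\end{equation}
The process $e^{-rs+X_s^l}$ is a supermartingale. So, when $x_l$ increases by $\delta$, each $V_i$ decreases by at most $(e^\delta-1)e^{x_l}$. Consequently, $u=V_1-G_1$ and $V_2-G_2$ are nondecreasing in every coordinate. Now fix $z_0\in\partial S_1$.

\textbf{Cost of waiting:} Writing $\cA=\cA_1$, we have, near $z_0$,
\begin{equation}\label{f1}
f_1=-\cA G_1+\lambda(t)(G_1-V_2),\qquad-\cA G_1=rG_1+\sum_l\mu_le^{x_l}.
\end{equation}
At $z_0$, we have $G_1=V_1>V_2>0$. Hence $f_1$ is bounded below by a positive constant near $z_0$.

\textbf{Regularity of $z_0$:} Near $z_0$, the function $w=\partial u/\partial x_1\ge0$ satisfies, in $\{u>0\}$,
\[
(\partial_t+\cA-\lambda)w=-(r-\mu_1)e^{x_1}-\lambda\,\frac{\partial(V_2-G_2)}{\partial x_1}<0 .
\]
By F.1, $w>0$ there. After reversing time, Lemma \ref{L:flat} shows that some blow-up at $z_0$ depends on $x$. By monotonicity, this blow-up is bounded on the negative orthant, so it is one-sided. By Proposition \ref{P:graph}, $z_0$ is regular. (For smooth coefficients, monotonicity in the coordinates is used to the same end by Jeon, Kim and Oh \cite{JKO}.)

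\textbf{Separation from $N_1=\partial\Sigma$:} Let $\ell=\log(K_1/K_2)\,(1,\dots,1)$. By scaling, the value under a permanent subsidy is $(K_1/K_2)V_2(x-\ell)$. It dominates $V_1$, and it equals $G_1$ on $\Sigma+\ell$. Hence $(\Sigma+\ell)\times\R\subset S_1$. By monotonicity, $\Sigma\times\R$ lies in the interior of $S_1$. Thus $x_0\notin N_1$, and Theorem \ref{T:switch} gives 1).

\textbf{Optimality of the exponent:} Under the hypothesis of 2), $\{x>g(t)\}$ is a parabolic $C^{1,\epsilon}$ domain for some $\epsilon>0$. The function $w=u_x$ vanishes on its boundary, and $w_t+\frac12\sigma^2w_{xx}$ is bounded near that boundary. By the boundary $C^{1,\epsilon}$ estimate for the heat equation (see \cite[Chapter IV]{Li} or \cite[Section 5]{Ku}), $u_{xx}$ is locally H\"older continuous up to the boundary. Let $\kappa(t)=u_{xx}(g(t)+,t)$. By smooth fit,
\[
u(x,s)=\big(\tfrac12\kappa(s)+o(1)\big)(x-g(s))^2\qquad\text{as }x\downarrow g(s),
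\]
locally uniformly in $s$.

Fix a Lebesgue point $t$ of $\lambda$, and put $x=g(t)+\sqrt\delta$. For $s\in[t,t+\delta]$, we have $x-g(s)=(1+o(1))\sqrt\delta$. Hence $u(x,t+\delta)-u(x,t)=o(\delta)$. Integrate \eqref{reduced} over $[t,t+\delta]$, divide by $\delta$, and let $\delta\to0$. This gives $f_1(g(t),t)=\frac12\sigma^2\kappa(t)$. By \eqref{f1},
\[
\lambda(t)=\frac{\frac12\sigma^2\kappa(t)+\cA G_1(g(t))}{G_1(g(t))-V_2(g(t))}.
\]
The denominator is positive by \eqref{strict}, so the right-hand side is locally H\"older continuous. This proves 2). For the last assertion, take a bounded continuous $\lambda\ge0$ that is not H\"older continuous on any interval.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DP} A.~K. Dixit, R.~S. Pindyck, Investment under uncertainty, Princeton University Press, 1994.

\bibitem{BLi} T.~K. Boomsma, K.~Linnerud, Market and policy risk under different renewable electricity support schemes, Energy 89 (2015) 435--448.

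\bibitem{AP} R.~Adkins, D.~Paxson, Subsidies for renewable energy facilities under uncertainty, The Manchester School 84 (2016) 222--250.

\bibitem{HNOP} V.~Hagspiel, C.~Nunes, C.~Oliveira, M.~Portela, Green investment under time-dependent subsidy retraction risk, Journal of Economic Dynamics and Control 126 (2021).

\bibitem{OP} C.~Oliveira, N.~Perkowski, Optimal investment decision under switching regimes of subsidy support, arXiv:1802.09574.

\bibitem{JO} S.~D. Jacka, A.~Ocejo, On the regularity of American options with regime-switching uncertainty, arXiv:1309.1404.

\bibitem{EM} P.~Ernst, H.~Mei, Exact optimal stopping for multidimensional linear switching diffusions, arXiv:2107.14441.

\bibitem{DS} T.~De Angelis, G.~Stabile, On Lipschitz continuous optimal stopping boundaries, SIAM Journal on Control and Optimization 57 (2019) 402--436.

\bibitem{C77} L.~A. Caffarelli, The regularity of free boundaries in higher dimensions, Acta Mathematica 139 (1977) 155--184.

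\bibitem{KN} D.~Kinderlehrer, L.~Nirenberg, Regularity in free boundary problems, Annali della Scuola Normale Superiore di Pisa 4 (1977) 373--391.

\bibitem{CPS} L.~Caffarelli, A.~Petrosyan, H.~Shahgholian, Regularity of a free boundary in parabolic potential theory, Journal of the American Mathematical Society 17 (2004) 827--869.

\bibitem{BDM} A.~Blanchet, J.~Dolbeault, R.~Monneau, On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients, Journal de Math\'ematiques Pures et Appliqu\'ees 85 (2006) 371--414.

\bibitem{LM} E.~Lindgren, R.~Monneau, Pointwise regularity of the free boundary for the parabolic obstacle problem, Calculus of Variations and Partial Differential Equations 54 (2015) 299--347.

\bibitem{TL} C.~Torres-Latorre, Parabolic boundary Harnack inequalities with right-hand side, arXiv:2307.06487.

\bibitem{Ku} T.~Kukuljan, Higher order parabolic boundary Harnack inequality in $C^1$ and $C^{k,\alpha}$ domains, arXiv:2104.14955.

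\bibitem{Br} A.~Brandt, Interior Schauder estimates for parabolic differential- (or difference-) equations via the maximum principle, Israel Journal of Mathematics 7 (1969) 254--262.

\bibitem{BL} H.~J. Brascamp, E.~H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, Journal of Functional Analysis 22 (1976) 366--389.

\bibitem{SWYY} I.~M. Singer, B.~Wong, S.-T. Yau, S.~S.-T. Yau, An estimate of the gap of the first two eigenvalues in the Schr\"odinger operator, Annali della Scuola Normale Superiore di Pisa 12 (1985) 319--333.

\bibitem{Li} G.~M. Lieberman, Second order parabolic differential equations, World Scientific, 1996.

\bibitem{Kr} N.~V. Krylov, Controlled diffusion processes, Springer, 1980.

\bibitem{KS} N.~V. Krylov, M.~V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 44 (1980) 161--175.

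\bibitem{Li92} G.~M. Lieberman, Intermediate Schauder theory for second order parabolic equations IV: time irregularity and regularity, Differential and Integral Equations 5 (1992) 1219--1236.

\bibitem{Kr83} N.~V. Krylov, Boundedly nonhomogeneous elliptic and parabolic equations in a domain, Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 47 (1983) 75--108.

\bibitem{PSU} A.~Petrosyan, H.~Shahgholian, N.~Uraltseva, Regularity of free boundaries in obstacle-type problems, American Mathematical Society, 2012.

\bibitem{Pr} A.~Pr\'ekopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335--343.

\bibitem{C93} L.~A. Caffarelli, A monotonicity formula for heat functions in disjoint domains, in: Boundary value problems for partial differential equations and applications, Masson, 1993, pp. 53--60.

\bibitem{C98} L.~A. Caffarelli, The obstacle problem revisited, Journal of Fourier Analysis and Applications 4 (1998) 383--402.

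\bibitem{Eh} A.~Ehrhard, In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes, Annales Scientifiques de l'\'Ecole Normale Sup\'erieure 17 (1984) 317--332.

\bibitem{CK} L.~A. Caffarelli, C.~E. Kenig, Gradient estimates for variable coefficient parabolic equations and singular perturbation problems, American Journal of Mathematics 120 (1998) 391--439.

\bibitem{JKO} J.~Jeon, T.~Kim, J.~Oh, Interior smoothness and zero-variance geometry for finite-maturity Heston American puts, arXiv:2610.20000.

\end{thebibliography}

\end{document}
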